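# Multiple cuts in general norms: a square-root law up to logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $m$ affine cuts, the support step of the separating plane algorithm becomes an $m$-dimensional convex problem. We ask how far such cuts can lower the bound $O(n\ln(1/\varepsilon))$, which the center of gravity method gives in every geometry. Consider 1-Lipschitz convex functions with a minimizer in the unit ball of an arbitrary norm on $\mathbb R^n$. For $2\le m\le n$ and $\sqrt{\ln(en/m)/m}\le\varepsilon<1$, accuracy $\varepsilon$ is reached in $O\big(n\sqrt{\ln(en/m)}/(\varepsilon\sqrt m)\big)$ iterations. Conversely, for large $n$, $m\le n/2$ and $\varepsilon$ below an absolute constant, there is a norm in which every deterministic algorithm needs $\Omega\big(n\min\{1,1/(\varepsilon\sqrt m)\}/\ln^2n\big)$ iterations. On the cube, the number of iterations at fixed accuracy is $n/m$ up to a logarithm. All bounds count support steps, not the work inside them.

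**Keywords:** convex optimization, conjugate function, separating plane, oracle complexity, low $M^*$-estimate, random normed space

## Introduction and Notations

Let $f$ be a finite convex function on $E=\mathbb R^n$ which attains its minimum. We study the number of iterations needed to solve

$$\min_{x\in E}f(x)=f_\star \tag{1}$$

to a given accuracy.

If an iteration computes one value and one subgradient, the best bound valid in all geometries is classical. The center of gravity method [1, 2] reaches relative accuracy $\varepsilon$ on any convex body in $O(n\ln(1/\varepsilon))$ iterations, and the cube requires that many [3].

The separating plane algorithm (SPA) [4] treats (1) as the evaluation of the conjugate function at the origin. An additional cut of the conjugate epigraph was used in [5]. Nurminski [6] allowed multiple cuts (SPA-MC), reduced the case of $m$ affine cuts to an auxiliary problem in $m$ variables, and proved convergence without a rate. Exact subspace searches also occur in Euclidean first-order methods, where they serve to attain the classical bounds [7].

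This raises a question which does not seem to have been studied: *by how much can $m$ cuts lower the bound that holds in all geometries?* Let $N_B(m,\varepsilon)$ be the optimal number of iterations for the norm with unit ball $B$, as defined in Section 1, and put

$$\rho=\sqrt{\ln(en/m)/m}.$$

For large $n$, $2\le m\le n/2$ and $\rho\le\varepsilon\le c$, Theorems 1 and 2 give

$$\frac{c}{\ln^2 n}\cdot\frac{n}{\varepsilon\sqrt m}\ \le\ \sup_B N_B(m,\varepsilon)\ \le\ C\sqrt{\ln(en/m)}\cdot\frac{n}{\varepsilon\sqrt m}. \tag{2}$$

With an extra factor $\ln(2/\varepsilon)$, the upper bound holds for relative accuracy on every convex body, without symmetry or a Lipschitz condition. At fixed accuracy, $o(n)$ iterations therefore suffice as soon as $m/\ln n\to\infty$, and $O(\sqrt n)$ suffice when $m$ is proportional to $n$. The cube needs only $n/m$ iterations, up to a logarithm (Theorem 3). So the body which is hardest without cuts is far from the hardest when there are many.

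The upper bound combines the low $M^*$-estimate [8] with recent Gaussian comparisons for log-concave measures [9, 10]. Its separation step is a non-Euclidean level step, as in [11], based on the entropic barrier [12].

The lower bound uses a random norm and a resisting oracle in the sense of [3]. Its closest geometric predecessor is due to Szarek and Tomczak-Jaegermann [13], who constructed spaces in which every subspace of dimension $n/2$ contains $\ell_1^k$ with $k$ of order $\sqrt n$. Here the codimension is arbitrary, the subspace changes adaptively, and all answers must be exact for one function. Lemma 3, which ensures exactness, plays a role similar to that of the wall function in [14].

We write $xy$ for the inner product, $\|x\|$ for the Euclidean norm, $B_2$ for its unit ball and $\|A\|_F$ for the Frobenius norm. The conjugate of $f$ is $f^\star(g)=\sup_x\{gx-f(x)\}$, and co denotes the convex hull. The letter $Z$ stands for a standard Gaussian vector in $E$. A random vector is isotropic if it has mean zero and identity covariance. The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants; $c$ and $C$ may change from line to line.

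## 1 Separating Planes with Affine Cuts

SPA-MC keeps an inner approximation $L_f$ of $\operatorname{epi}f^\star$ and a lower estimate $v_U$ of $f^\star(0)=-f_\star$. It separates $(0,v_U)$ from $L_f$ by a plane with normal $(\hat x,-1)$ and solves the support problem

$$w=\max\{\hat xg-\mu:\ (g,\mu)\in\operatorname{epi}f^\star,\ \ a^ig+b_i\mu\le \bar\mu_i,\ i=1,\dots,m\}. \tag{3}$$

We allow arbitrary affine cuts; the computation in [6] is written for $b_i=1$.

Since $f$ is finite, the objective of (3) has compact upper level sets on $\operatorname{epi}f^\star$. Hence a feasible problem (3) has a solution, and $w=\inf_{\lambda\ge0}\Xi(\lambda)$, where

$$\Xi(\lambda)=\lambda\bar\mu+\sup_{(g,\mu)\in\operatorname{epi}f^\star}\{yg-\kappa\mu\},\qquad y=\hat x-\sum_i\lambda_ia^i,\qquad \kappa=1+\lambda b. \tag{4}$$

For $\kappa>0$ the supremum equals $\kappa f(y/\kappa)$.

In one *iteration*, an algorithm chooses $\hat x$ and the cuts. It is told that (3) is infeasible, or it receives $w$, a solution $(g,\mu)$, and multipliers $\lambda$ which minimize $\Xi$ to any positive tolerance it requests.

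Let $B$ be the unit ball of a norm on $E$. Consider all convex functions which are 1-Lipschitz in this norm and have a minimizer in $B$. We define $N_B(m,\varepsilon)$ as the least number of iterations in which a deterministic algorithm outputs $x$ with $f(x)-f_\star\le\varepsilon$, for every such $f$ and all valid answers. The algorithm knows $B$ and need not follow the pattern of SPA.

The upper bounds use only one kind of cut. Given a subspace $H$ of codimension $m-1$, take a basis $a^1,\dots,a^{m-1}$ of $H^\perp$ and put $a^m=-(a^1+\dots+a^{m-1})$. The cuts

$$a^ig\le0,\qquad i=1,\dots,m, \tag{5}$$

say exactly that $g\in H$. They retain the point $(0,-f_\star)$, as [6] requires, so $w\ge f_\star$. Here $\Xi(\lambda)=f(y)$, so the multipliers also provide a point where $f$ is as close to $w$ as requested.

## 2 Choice of the Cuts

We need two results from convex geometry.

**Low $M^*$-estimate** [8]. If $K\subset E$ is compact and convex, $0\in K$ and $1\le k<n$, then some subspace $H$ of codimension $k$ satisfies

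$$\|g\|\le C_0k^{-1/2}\,\mathbb E\max_{p\in K}pZ\qquad\text{for all }g\in K\cap H. \tag{6}$$

The usual statement concerns symmetric sets. Passing to $\operatorname{co}(K\cup-K)$ at most doubles the expectation.

**Gaussian comparison** [10, Corollary 1.3, inequality (11)]. For each $a>0$ there is $C(a)$ with the following property. If $Y$ is isotropic and log-concave, $\phi$ is sublinear and $t$-Lipschitz, and $1\le k\le n$, then

$$\mathbb E\phi(Z)\le C(a)\sqrt{\ln(en/k)}\;\mathbb E\phi(Y)+at\sqrt k. \tag{7}$$

The earlier comparison [9, Theorem 1.5], together with [15], can replace (7) below at the price of changing $\ln(en/m)$ to $\ln(en)$.

**Lemma 1.** *Let $2\le m\le n$, and let $Y$ have a log-concave density supported in a convex body $G$, with mean $x$. There is a subspace $H$ of codimension $m-1$ such that*

$$\sqrt{\operatorname{Var}(gY)}\le C_1\rho\,\max_{z\in G}g(z-x)\qquad\text{for all }g\in H.$$

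*Proof.* The statement is affine invariant, so let $Y$ be isotropic and $x=0$. Put $k=m-1$ and $K=\{g:\max_{z\in G}gz\le1\}$. Set

$$a=\frac1{2C_0},\qquad t=4C_0C(a)\sqrt{\frac{\ln(en/k)}{k}}\le C_1\rho.$$

The support function $\phi$ of $K\cap tB_2$ is $t$-Lipschitz, and $\phi(Y)\le1$. By (6) and (7), some $H$ of codimension $k$ satisfies $K\cap tB_2\cap H\subset\frac34tB_2$. Since $K$ is convex and contains $0$, it follows that $K\cap H\subset tB_2$. The claim follows by homogeneity. ∎

To use the lemma we associate a log-concave distribution with each trial point. Let $G$ have its center of gravity at $0$, and put

$$\Lambda(\xi)=\ln\frac1{\operatorname{vol}G}\int_Ge^{\xi z}\,dz,\qquad R=\Lambda^\star.$$

Up to an additive constant, $R$ is the entropic barrier of $G$ [12]. It is nonnegative, smooth and strictly convex on $\operatorname{int}G$, and it tends to infinity at the boundary. For $x\in\operatorname{int}G$ and $\xi=\nabla R(x)$, the density on $G$ proportional to $e^{\xi z}$ has mean $x$. Let $Y_x$ be a random vector with this density.

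> **Data:** The body $G$, parameters $\varepsilon,\delta\in(0,1)$, and the bundle $(g^i,\mu_i,w_i,h_i)$, $i<k$.
>
> **Result:** The enlarged bundle, or a final estimate $r$ of $f_\star$.
>
> **Step 1. Estimate:** Put $r_k=\min_{i<k}w_i$, with $r_1=+\infty$.
>
> **Step 2. Separate:** Let
> $$G_k=\{x\in\operatorname{int}G:\ g^ix-\mu_i\le r_k-\varepsilon h_i,\ i<k\}.$$
> If no point of $G_k$ has $R(x)\le n\ln(1/\delta)$, stop with $r=r_k$. Otherwise let $x^k$ minimize $R$ on $G_k$.
>
> **Step 3. Support:** Apply Lemma 1 to $Y_{x^k}$ to obtain $H$. Solve (3) with $\hat x=x^k$ and the cuts (5), obtaining $w_k$ and $(g^k,\mu_k)$. If $g^k=0$, stop with $r=w_k$.
>
> **Step 4. Update:** Put $h_k=\max_{z\in G}g^k(z-x^k)$ and add $(g^k,\mu_k,w_k,h_k)$ to the bundle.

**Algorithm 1:** Iteration $k$ of SPA-MC with cuts adapted to the body $G$.

All $h_i$ are positive. Thus $(x^k,-1)$ is the normal of a plane which strictly separates $(0,v_U)=(0,-r_k)$ from $L_f=\operatorname{co}\{(g^i,\mu_i):i<k\}+\{0\}\times\mathbb R_+$, as in the general scheme.

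## 3 Rate of Convergence

**Theorem 1.** *Let $2\le m\le n$ and $\varepsilon,\delta\in(0,1)$. Let $G$ be a convex body with center of gravity $0$, and put $V=\max_Gf-f_\star$. Algorithm 1 stops after at most*

$$1+Cn\ln\frac1\delta\,\Big(\frac\rho\varepsilon+\frac{\rho^2}{\varepsilon^2}\Big)$$

*iterations, and its result satisfies $f_\star\le r\le\min_{(1-\delta)G}f+\varepsilon V$.*

*Proof.* We first bound the increase of $R$ in one iteration. Write $g=g^k$, $h=h_k$, $\xi=\nabla R(x^k)$ and $\zeta=g(Y_{x^k}-x^k)$. Since $G_{k+1}\subset G_k$ and $r_{k+1}\le w_k=gx^k-\mu_k$, we have

$$\xi(x^{k+1}-x^k)\ge0,\qquad g(x^k-x^{k+1})\ge\varepsilon h.$$

For $t>0$, subtract $R(x^k)=\xi x^k-\Lambda(\xi)$ from the inequality $R(x^{k+1})\ge(\xi-tg)x^{k+1}-\Lambda(\xi-tg)$. This gives

$$R(x^{k+1})-R(x^k)\ge t\varepsilon h-\ln\mathbb Ee^{-t\zeta}.$$

The variable $\zeta$ is centered and log-concave. By Lemma 1 its standard deviation $\sigma$ is at most $C_1\rho h$. Log-concave variables of unit variance have uniformly exponential tails, so $\ln\mathbb Ee^{-t\zeta}\le t^2\sigma^2$ whenever $t\sigma\le c$. Choosing

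$$t=\frac1h\min\Big\{\frac c{C_1\rho},\frac\varepsilon{2C_1^2\rho^2}\Big\}$$

shows that $R$ increases by at least $t\varepsilon h/2$. This is at least a constant multiple of $\min\{\varepsilon/\rho,\varepsilon^2/\rho^2\}$. Every trial point satisfies $0\le R(x^k)\le n\ln(1/\delta)$, and the iteration bound follows.

We turn to the accuracy. All $w_k$ are at least $f_\star$, and a stop in Step 3 gives $r=-f^\star(0)=f_\star$. Suppose the stop occurs in Step 2, and let $u\in(1-\delta)G$. Then $u+\delta G\subset G$, so Jensen's inequality gives $\Lambda(\xi)\ge n\ln\delta+\xi u$ for all $\xi$. Hence $R(u)\le n\ln(1/\delta)$, and therefore $u\notin G_k$. For some $i<k$,

$$f(u)\ge g^iu-\mu_i>r-\varepsilon h_i.$$

Finally, $f(z)\ge w_i+g^i(z-x^i)$ for all $z$, which gives $h_i\le V$. ∎

If $G$ contains a minimizer, the choice $\delta=\varepsilon$ gives $r-f_\star\le2\varepsilon V$ by convexity. This is the statement about relative accuracy made in the introduction.

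For the class of Section 1, take $G=2B$ and $\delta=1/2$, so that $V\le3$. Run the algorithm with $\varepsilon/4$ in place of $\varepsilon$, and request multipliers with tolerance $\varepsilon/4$. For every $B$ and $0<\varepsilon<1$ we obtain

$$N_B(m,\varepsilon)\le Cn\big(\rho/\varepsilon+\rho^2/\varepsilon^2\big).$$

When $\varepsilon\ge\rho$, this is the upper bound in (2).

## 4 Lower Bound

The minimizer of the hard function will be a signed sum of $T$ nearly orthogonal vectors, one chosen at each iteration. To satisfy the cuts, the oracle must replace such a vector $u$ by $u-Pu$, where the projector $P$ depends on the algorithm. We therefore need a norm in which, whatever $P$ is, many of the available $u$ have $Pu$ of small dual norm.

Throughout this section $n$ exceeds an absolute constant, $\ell=\ln n$, $1\le m\le n/2$, and $T$ is an integer with $1\le T\le n/\ell^2$. Put

$$\tau=1+\frac{T\sqrt m\,\ell^2}{n},\qquad d=m+2+\lfloor8\ell\rfloor,\qquad M=\lceil n^{30}e^{\sqrt m}\rceil,\qquad \eta=6\sqrt{\ell/n}.$$

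These parameters satisfy

$$d\le\min\{2n/3,\ 10m\ell,\ \sqrt m\ln M\},\qquad \ln M\le\sqrt m+31\ell. \tag{8}$$

Consider a rooted tree of depth $T$. Every inner node has $n^7$ *slots*, and every slot leads to two children, marked $+$ and $-$. There are at most $n^{8T}$ nodes. Each slot will carry a vector, its *label*. For a node $\nu$, let $s_\nu$ be the signed sum of the labels on the path from the root to $\nu$. A leaf is *simple* if the labels on its path are distinct.

**Lemma 2.** *There are a set $U$ of $M$ vectors and a labeling by elements of $U$ with the following properties.*

*(a) Every $u\in U$ has $0.99\le\|u\|^2\le1.01$. Every simple leaf $\nu$ has $\|s_\nu\|\le3\sqrt T$.*

*(b) For every inner node and every $z\in E$, fewer than $n^2$ slots of the node have a label $u$ with $|uz|>\eta\|z\|$.*

*(c) If $u^1,\dots,u^T$ are the labels on the path to a simple leaf and $u\in U$, then*
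$$\sum_{t:\,u^t\ne u}(uu^t)^2\le C_2\tau/\ln M.$$

*(d) For every inner node and every orthogonal projector $P$ of rank $d$, at least $n^7/40$ slots of the node have a label $u$ such that*
$$\|u-Pu\|^2\ge1/5,\qquad |(Pu)s_\nu|\le C_2\tau\ \text{ for all simple leaves }\nu.$$

*Proof.* Let $U$ consist of independent copies of $Z/\sqrt n$. Independently, give each slot a uniformly random index in $\{1,\dots,M\}$, which determines its label. We show that each property holds with probability tending to 1 as $n\to\infty$, uniformly in $m$ and $T$.

*Properties (a) and (c).* The bounds on $\|u\|$ fail with probability at most $2Me^{-cn}$. Now condition on the indices. The $n\times T$ matrix of labels on the path to a simple leaf is Gaussian, so its operator norm exceeds 3 with probability at most $e^{-n/2}$ [16]. Since $n^{8T}\le e^{8n/\ell}$, we may assume that

$$\text{all these matrices have operator norm at most }3. \tag{9}$$

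This gives (a).

In (c), let $\Pi$ project onto the span of the $u^t\ne u$. By (9), the sum is at most $9\|\Pi u\|^2$. The vector $u$ is independent of $\Pi$, so $\sqrt n\|\Pi u\|>\sqrt T+s$ has probability at most $e^{-s^2/2}$. Take $s^2=4(8T\ell+\ln M)$ and a union bound over leaves and $u$. All the sums are then at most $C(T\ell+\ln M)/n$, which is at most $C\tau/\ln M$ by (8).

*Property (b).* Take a $1/n$-net of the unit sphere with at most $(3n)^n$ points. It suffices to treat its points $z$, with $5\sqrt{\ell/n}$ in place of $\eta$. One Gaussian vector exceeds this threshold with probability at most $2n^{-12}$. By Hoeffding's inequality, the proportion of such vectors in $U$ is at most $n^{-10}$, except with probability $\exp(-n^{10})$. Given such a set $U$, a fixed node has $n^2$ offending slots with probability at most $(n^{-3})^{n^2}$. A union bound over net points and nodes proves (b).

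*Property (d).* The projectors of rank $d$ have a $1/n$-net in the operator norm with at most $(3n)^{n^2}$ elements. By (a), it suffices to treat $P$ in this net, with $0.24$ in place of $1/5$.

Call $u$ *short* if $\|Pu\|^2\le9d/(8n)$. A short label has $\|u-Pu\|^2\ge0.24$. By Markov's inequality, a Gaussian vector is short with probability at least $1/9$. Apply Hoeffding's inequality first to $U$ and then to the indices. With probability tending to 1, every inner node has at least $n^7/20$ slots with short labels, for every $P$ in the net.

Call such a slot *bad* if its label satisfies $|(Pu)s_\nu|>K\tau$ for some simple leaf $\nu$, called a *witness*. Here $K$ is a large absolute constant. Suppose that some node $\nu_0$ has $n^7/40$ bad slots for some $P$ in the net. We will reach a contradiction outside an event of vanishing probability.

We select $q=n^3$ bad slots successively, with labels $v^1,\dots,v^q$ and witnesses $\nu_1,\dots,\nu_q$. Before the $j$-th selection, call a slot *used* if it was selected earlier or lies on the path to an earlier witness. There are at most $n^4$ used slots. Associate three vectors with each: its label and the sums $s_\nu$ of its two children. We require that $v^j$ differ from all labels of used slots and that

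$$|v^j(Pz)|\le\eta\|Pz\|\qquad\text{for all associated vectors }z. \tag{10}$$

By (a) and (b), these requirements exclude at most $4n^6$ slots, so the selection is possible.

Split the path to $\nu_j$ into three parts:

- The slots lying on earlier witness paths form an initial segment. By (9) and (10), it contributes at most $3\eta\sqrt T\le C$ to $|(Pv^j)s_{\nu_j}|$.
- At most one further slot belongs to $\nu_0$. It contributes at most 2.
- The remaining slots form the $j$-th *tail*.

List the first selected slot, the first tail, the second selected slot, the second tail, and so on. This list consists of at most $n^4$ distinct slots. Call a tail slot a *repeat* if its index occurs earlier in the list, and let $k_j$ be the number of repeats in the $j$-th tail.

Since $\nu_j$ is simple, the labels of these $k_j$ repeats are distinct, and each is either $v^j$ or covered by (10). By (9), the sum of $\|Pu\|^2$ over these labels is at most $9d$. By the Cauchy–Schwarz inequality, they contribute at most $1+3\eta\sqrt{dk_j}$. Summing over $j$ yields

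$$Kq\tau\le Cq+3\eta\Big(dq\sum_jk_j\Big)^{1/2}+X, \tag{11}$$

where $X=\sum_j\pm(Pv^j)\tilde s^j$ for suitable signs, and $\tilde s^j$ is the signed sum of the labels of the non-repeats in the $j$-th tail.

A *configuration* consists of $P$, the node $\nu_0$, the $q$ distinct selected slots, the $q$ leaves and the $q$ signs. There are at most $n^{17qT}$ configurations. Each determines its list of slots without reference to the labels. Fix one of them.

Each tail slot is a repeat with conditional probability at most $n^4/M$. Hence $k$ or more repeats occur with probability at most $(n^8/M)^k\le M^{-k/2}$. Except with probability $n^{-20qT}$, therefore,

$$\sum_jk_j\le40qT\ell/\ln M. \tag{12}$$

Next condition on the indices and reveal the Gaussian vectors in the order of their first occurrence in the list. Delete from $X$ the terms in which $v^j$ is not short; this does not change $X$ in (11). There remain at most $qT$ terms $\pm(Pv^j)u$. Each is conditionally centered Gaussian, with variance at most $2d/n^2$. Except with probability $n^{-20qT}$,

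$$X\le qT\sqrt{80d\ell}/n. \tag{13}$$

With probability tending to 1, (12) and (13) thus hold for all configurations. By (8), the right side of (11) is then at most $Cq(1+\sqrt\tau+\tau)$. This is a contradiction for large $K$, and (d) follows. ∎

An exact answer to (3) is also a promise: all later subgradients must lie in a certain half-space. There may be far more than $m$ such promises, so we cannot afford to make later answers orthogonal to all their normals. Instead we keep the Gaussian measure of the intersection of the half-spaces large.

Let $\gamma$ be the law of $2\eta Z$. Call $z$ *safe* for a closed convex set $D$ if some symmetric matrix $A$ satisfies

$$z+2\eta AB_2\subset D,\qquad \frac{\|z\|^2}{4\eta^2}+\|A-I\|_F^2\le2\ell. \tag{14}$$

These conditions are convex in $(z,A)$, so the safe points form a convex set.

**Lemma 3.** *Let $D$ be closed and convex with $\gamma(D)\ge3/4$. There is a polytope $W$ of safe points such that $0\in W$ and*

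$$\gamma\{p\in D:\ py>\max_{z\in W}zy\}\le1/n\qquad\text{for all }y\in E. \tag{15}$$

*Proof.* For a unit vector $y$, choose $\beta$ so that the cap $\{p\in D:py\ge\beta\}$ has measure $1/n$. Let $\gamma'$ be $\gamma$ conditioned on this cap. Denote its mean by $z$ and its covariance by $4\eta^2A^2$, where $A$ is positive definite with eigenvalues $\alpha_i$.

The relative entropy of $\gamma'$ with respect to $\gamma$ is $\ell$. Among laws with a given mean and covariance, the Gaussian law has the least relative entropy. Hence

$$2\ell\ge\frac{\|z\|^2}{4\eta^2}+\sum_i(\alpha_i^2-1-2\ln\alpha_i)\ge\frac{\|z\|^2}{4\eta^2}+\sum_i(\alpha_i-1)^2.$$

If $D\subset\{p:py'\le\beta'\}$, then $\beta'-py'$ is a nonnegative log-concave variable under $\gamma'$. The standard deviation of such a variable is at most its mean [17], so $2\eta\|Ay'\|\le\beta'-zy'$. This proves the inclusion in (14), and $z$ is safe.

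Moreover, $\gamma\{p\in D:(p-z)y>0\}<1/n$. By continuity, this strict inequality persists, with the same $z$, for all unit vectors near $y$. Cover the sphere by finitely many such neighborhoods, and let $W$ be the convex hull of the corresponding points $z$. Then (15) holds.

Finally, $\gamma\{p\in D:py>0\}\ge1/4$ for $y\neq0$. So (15) forces $\max_{z\in W}zy\ge0$ for all $y$, which means that $0\in W$. ∎

**Theorem 2.** *There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$, $1\le m\le n/2$ and $0<\varepsilon\le c$, some norm on $E$ satisfies*

$$N_B(m,\varepsilon)\ge\frac{cn}{\ln^2n}\min\Big\{1,\frac1{\varepsilon\sqrt m}\Big\}.$$

*Proof.* Put $C_3=2+2\sqrt{C_2}$ and $C_4=1+C_2+C_3$. For a small absolute constant $c_1$, let

$$T=\Big\lfloor\frac{c_1n}{\ell^2}\min\Big\{1,\frac1{\varepsilon\sqrt m}\Big\}\Big\rfloor.$$

Then $T\ge1$ for large $n$, and $\tau\le1+c_1/\varepsilon$. We may therefore assume that $C_4\tau\varepsilon<1/10$.

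Take the tree of Lemma 2. Call a simple leaf $\nu$ *regular* if $|us_\nu|\le C_3\tau$ for all $u\in U$, and define

$$B=\operatorname{co}\big(B_2\cup\{\pm s_\nu:\ \nu\text{ regular}\}\big).$$

Suppose that $N_B(m,\varepsilon)<T$. Multiplying $f$ by a positive constant only rescales the problems (3). So some algorithm solves every $C_4\tau$-Lipschitz instance with a minimizer in $B$ to an error below $1/10$ in $T-1$ iterations. Append a $T$-th iteration, without cuts, in which $\hat x$ is the output.

*The oracle.* Before iteration $t$ the oracle has a node $\nu_{t-1}$ of depth $t-1$, vectors $p^1,\dots,p^{t-1}$, and a polyhedron

$$D_t=\{p:\ py^j\le\beta_j,\ j<t\},\qquad \gamma(D_t)\ge1-(t-1)/n.$$

Let $W_t$ be given by Lemma 3 for $D_t$, and put $K_t=\operatorname{co}(W_t\cup\{p^1,\dots,p^{t-1}\})$. The oracle solves the linear program obtained from (3) by replacing $\operatorname{epi}f^\star$ with $K_t\times\mathbb R_+$.

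If this program is feasible, let $w$ be its value, $(g,\mu)$ a solution and $\lambda$ optimal multipliers. Put $y^t=\hat x-\sum_i\lambda_ia^i$ and $\beta_t=\max_{p\in K_t}py^t$. Linear programming duality gives

$$1+\lambda b\ge0,\qquad w=\lambda\bar\mu+\beta_t. \tag{16}$$

Write $g$ as a convex combination of the earlier $p^j$ and one point $z^t\in W_t$, and let $\alpha$ be the weight of $z^t$.

If the program is infeasible, put $z^t=0$. Farkas' lemma gives $\lambda\ge0$ such that, with $y^t=-\sum_i\lambda_ia^i$ and $\beta_t=\max_{p\in K_t}py^t$,

$$\lambda b\ge0,\qquad \lambda\bar\mu+\beta_t<0. \tag{17}$$

In both cases (15) gives $\gamma(D_{t+1})\ge\gamma(D_t)-1/n$.

Let $A$ be a matrix satisfying (14) for $z^t$ and $D_t$. At most $8\ell$ of its eigenvalues are below $1/2$. Choose an orthogonal projector $P$ of rank $d$ whose range contains the corresponding eigenvectors and the vectors $\hat x,a^1,\dots,a^m,s_{\nu_{t-1}}$.

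The oracle now chooses a slot of $\nu_{t-1}$, with label $u^t$, and then tosses a fair sign $\sigma_t$. It moves to the corresponding child $\nu_t$ and puts

$$v^t=\sigma_t(u^t-Pu^t),\qquad p^t=z^t+v^t.$$

The slot is chosen to satisfy Lemma 2(d) for $P$, as well as

$$|u^tz|\le\eta\|z\|\qquad\text{for }z\in\{y^j-Py^j,\ v^j,\ u^j:\ j<t\}. \tag{18}$$

Such a slot exists, because (18) excludes at most $3Tn^2$ slots by Lemma 2(b). Condition (18) also makes the labels $u^t$ distinct.

The oracle reports infeasibility if the linear program was infeasible. Otherwise it returns $w$, $(g+\alpha v^t,\mu)$ and $\lambda$.

*Validity of the answers.* Define

$$f(x)=\max\{-1/10,\ p^1x,\dots,p^Tx\}.$$

Its conjugate has the epigraph

$$\operatorname{epi}f^\star=\operatorname{co}\{(0,1/10),(p^1,0),\dots,(p^T,0)\}+\{0\}\times\mathbb R_+.$$

We claim that $p^ty^j\le\beta_j$ for all $t$ and $j$. For $t<j$ this follows from the definition of $\beta_j$. For $t=j$ it follows from $z^t\in K_t$ and $v^ty^t=0$. For $t>j$, use (18), the choice of $P$ and (14) at iteration $t$:

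$$p^ty^j\le z^ty^j+\eta\|y^j-Py^j\|\le z^ty^j+2\eta\|Ay^j\|\le\beta_j.$$

Also $\beta_j\ge0$, since $0\in W_j$. Therefore $\operatorname{epi}f^\star\subset\{(g,\mu):gy^j\le\beta_j,\ \mu\ge0\}$ for every $j$.

By (17), each report of infeasibility is correct for $f$. In the feasible case, (16) gives $\Xi(\lambda)\le w$. The returned point lies in $\operatorname{co}\{p^1,\dots,p^t\}\times\mathbb R_+\subset\operatorname{epi}f^\star$. It satisfies the cuts and has value $w$, because $v^t$ is orthogonal to $\hat x$ and all $a^i$. Thus every answer is exact. In particular, the last iteration shows that the output $x$ has $f(x)=\beta_T\ge0$.

*Choice of the signs.* Put $s=s_{\nu_T}=\sum_t\sigma_tu^t$. We use Azuma's inequality in the following form. If each $\theta_t$ depends only on earlier signs and always $\sum_t\theta_t^2\le\Theta$, then $|\sum_t\sigma_t\theta_t|>a$ has probability at most $2e^{-a^2/(2\Theta)}$.

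By Lemma 2(a) and (c), a fixed $u\in U$ has $|us|>2+2\sqrt{C_2\tau}$ with probability at most $2M^{-2}$. Hence $\nu_T$ is regular with probability at least $1-2/M$.

Since $v^t$ is orthogonal to $s_{\nu_{t-1}}$,

$$p^ts=z^ts+\|v^t\|^2+\sum_{j>t}\sigma_ju^jv^t. \tag{19}$$

By (14) and Lemma 2(a), every simple leaf $\nu$ satisfies

$$|z^ts_\nu|\le6\eta\sqrt{2\ell T}\le51\sqrt{c_1}\le1/20. \tag{20}$$

The middle term of (19) is at least $1/5$. By (18), the squares of the coefficients in the last sum add up to at most $4\eta^2T\le144c_1/\ell$. For small $c_1$, this sum exceeds $1/20$ in absolute value with probability at most $n^{-2}$.

We can therefore fix signs for which $\nu_T$ is regular and $p^ts\ge1/10$ for all $t$. Then $-s\in B$ minimizes $f$, and $f_\star=-1/10$.

It remains to check the Lipschitz constant. We have $\|p^t\|\le2$. For every regular leaf $\nu$, inequality (20), regularity and Lemma 2(d) give

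$$|p^ts_\nu|\le1+C_3\tau+C_2\tau\le C_4\tau.$$

So $f$ is $C_4\tau$-Lipschitz in the norm with unit ball $B$, and the algorithm has error at least $1/10$ on it. This contradiction proves $N_B(m,\varepsilon)\ge T$. ∎

The optimal value of the hard function was fixed in advance. The lower bound thus holds even for algorithms which are told $f_\star$.

## 5 The Cube

On the cube the cuts are much more effective, and they can be kept fixed.

**Theorem 3.** *Let $B=[-1,1]^n$, $2\le m\le n$ and $0<\varepsilon<1$. Then*

$$\frac n{2m+3}\le N_B(m,\varepsilon)\le\frac{Cn\ln(en/m)}{m\varepsilon^2}.$$

*Proof.* By the Kashin–Garnaev–Gluskin theorem [18, 19], some subspace $H$ of codimension $m-1$ satisfies $\|g\|\le C\rho\|g\|_1$ for $g\in H$. Here $\|g\|_1\le1$ on the domain of $f^\star$.

Run Algorithm 1 with this fixed $H$, with $R(x)=\|x\|^2$, with $E$ in place of $\operatorname{int}G$, with all $h_i=1$, and with the stopping threshold $n$. As before, $x^k(x^{k+1}-x^k)\ge0$ and $g^k(x^k-x^{k+1})\ge\varepsilon$. Hence

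$$\|x^{k+1}\|^2-\|x^k\|^2\ge\|x^{k+1}-x^k\|^2\ge\varepsilon^2/(C\rho)^2,$$

and there are at most $1+Cn\rho^2/\varepsilon^2$ iterations. A minimizer in $B$ has $R\le n$, so at a stop in Step 2 it lies outside $G_k$. Thus $r\le f_\star+\varepsilon$ at either kind of stop. Halving $\varepsilon$ to allow for the tolerance in the multipliers proves the upper bound.

For the lower bound, the oracle gradually assigns signs $\sigma_i$ to the coordinate vectors $e^i$. At iteration $t$, let $K_t$ be the convex hull of the $\sigma_ie^i$ for assigned $i$ and of the $\pm e^i$ for unassigned $i$. The oracle solves (3) over $K_t\times\mathbb R_+$, as a linear program in $\mu$ and the weights of these vectors. It reports infeasibility if this occurs.

Otherwise a basic optimal solution has at most $m+1$ positive weights. After canceling opposite vectors, we get a solution $(g,\mu)$ in which $g$ has at most $m+1$ nonzero coordinates, agrees with the assigned signs, and has $\|g\|_1\le1$. Choose $m+2$ unassigned coordinates outside its support. They carry a vector $v$ with $\|v\|_1=1$ which is orthogonal to $\hat x,a^1,\dots,a^m$. The oracle returns

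$$\big(g+(1-\|g\|_1)v,\ \mu\big),$$

together with the value and multipliers of the linear program. It assigns the at most $2m+3$ new signs determined by this vector.

After fewer than $n/(2m+3)$ iterations, some coordinates remain unassigned. Assign them so that $\sigma_ix_i\ge0$ at the output $x$, and let

$$f(z)=\max\{-1,\sigma_1z_1,\dots,\sigma_nz_n\}.$$

The set $\operatorname{epi}f^\star$ contains every returned point and is contained in every $K_t\times\mathbb R_+$, so all answers are valid. The function $f$ is 1-Lipschitz in the maximum norm and attains its minimum $-1$ at $-\sigma\in B$. Since $f(x)\ge0$, the error is at least 1. ∎

## Conclusion

In the range of (2), the worst-case number of iterations over all norms is $n/(\varepsilon\sqrt m)$ up to logarithms, and a separating plane algorithm attains it. The two bounds differ by a factor $O(\ln^{5/2}n)$. We have not closed this gap, determined the dependence on $\varepsilon$ for the cube, or extended the lower bounds to randomized algorithms.

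The gain concerns the number of support steps, and hence the size of the bundle. If the auxiliary problems are solved by ordinary subgradient calls, the total number of those calls remains subject to the bounds of [3]. Like the center of gravity method, Algorithm 1 also involves integrals over a convex body, and we make no claim about its arithmetic cost.
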